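# About √n Folds Are Worst-Case Optimal for Cross-Validating the Constant-Cost SVM With Bounded Mean Square Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernels for the support vector machine (SVM) are usually chosen by $k$-fold cross-validation (CV). Stability bounds for CV stop decaying at constant cost, that is, when the regularization parameter $\lambda$ has order $1/n$. We determine the worst-case accuracy of CV in this regime. We consider the SVM without offset, with a bounded kernel, evaluated by the hinge loss, and we assume that this loss has a bounded second moment. Up to logarithmic factors, the worst-case mean square error of $k$-fold CV is $k/n+1/k$. Hence about $\sqrt n$ folds are optimal, and leave-one-out CV has no polynomial rate. For $1/n\le\lambda\le1/\sqrt n$, the worst-case mean square error of leave-one-out CV is $(n\lambda)^{-2}$ up to logarithmic factors, which the training error also achieves. The lower bounds hold for linear kernels, with constant probability, and already for the choice between two kernels. They are proved by making the SVM run a sorting network on its own training set. The upper bound rests on a stability property of the generalization gap. For bounded losses, it also gives an oracle inequality for kernel selection with refitting.**

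***Index Terms*—Cross-validation (CV), generalization error, kernel selection, lower bounds, stability, support vector machine (SVM).**

## I. Introduction

A kernel selected by CV is only as reliable as the CV estimate behind it. Liu *et al.* [1] proposed to control the variance of this estimate through kernel stability, the change in the kernel matrix when one point is removed. They treated kernel ridge regression (KRR), the least squares SVM, and the SVM. Their results are weakest for the SVM, which they attribute to its loss function, and their variance bound for it does not decrease with the sample size $n$.

Classical stability does not settle the matter. The uniform stability of the SVM has order $1/(n\lambda)$, while the experiments of [1] use $n\lambda\in\{0.1,1,10,100\}$. Two questions therefore remain. Is CV really less reliable for the hinge loss, or are the bounds loose? If it is less reliable, how many folds should be used? The choice of the number of folds is a long-standing question in general [2].

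We answer both questions in the worst case over bounded kernels and over distributions for which the hinge loss of the trained machine has a bounded second moment. As in [1], the SVM has no offset. The results are as follows.

1) At constant cost, the worst-case mean square error of $k$-fold CV is $k/n+1/k$, up to logarithmic factors. The best number of folds is therefore about $\sqrt n$.
2) For $1/n\le\lambda\le1/\sqrt n$, the uniform stability bound for leave-one-out CV is attained by the SVM, up to logarithmic factors. In this worst case, leave-one-out CV is no more accurate than the training error.
3) At constant cost, CV can select the worse of two kernels and lose $\sqrt{k/n}+1/\sqrt k$, up to logarithmic factors. For bounded losses and $\lambda\ge1/n$, we prove a matching oracle inequality whose dependence on the number of candidates is logarithmic.

### A. Related Work

*1) Variance of CV:* Blum *et al.* [3] showed that CV estimates the average error of the fold hypotheses at least as well as one fold does. Kumar *et al.* [4] quantified the improvement through loss stability.

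The closest lower bounds are those of Nachum *et al.* [5], for the zero-one loss. They obtain a mean square error of order $\sqrt k/n$ for majority voting, and of order $k/n$ for specially designed learners. We borrow from such examples [5], [6] the idea of a learner that depends periodically on a count. Our contribution on this side is to obtain the order $k/n$, up to logarithms, from the ordinary SVM by choosing only its data.

Positive results are known in other models. In least squares density estimation, the variance decreases with the number of folds [7]. Leave-one-out CV has mean square error $O(1/n)$ for smooth losses and high-dimensional designs whose covariance has small operator norm [8]. Exact variance laws in the proportional regime are studied in [9].

*2) Stability:* Uniform stability of the SVM is due to Bousquet and Elisseeff [10]. Feldman and Vondrák [11] proved a second moment bound of order $\gamma^2+1/n$ for $\gamma$-uniformly stable algorithms with bounded loss, which is tight over all such algorithms.

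Our upper bound also uses the fact that points outside the margin do not affect the SVM. Campi and Garatti [12] used this fact to estimate the probability of violating the margin. We use it through the Markov property of Poisson stopping sets [13], as Baldin and Reiß [14] did for convex hulls. Our lower bound uses two known ideas from optimization: linear programs can evaluate circuits [15], and sorting networks give small linear formulations [16].

*3) Outlines:* Section II fixes the notation. Section III studies the removal of a fold. Section IV gives the upper and lower bounds for CV, and Section V applies them to model selection. Sections VI and VII contain the discussion and the conclusion. The theorems are proved in the Appendixes.

## II. Preliminaries and Notations

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mathbb P$ on $\mathcal Z=\mathcal X\times\{\pm1\}$. Every kernel satisfies $K(x,x)\le1$ and has a separable reproducing kernel Hilbert space $\mathcal H_K$, with norm $\|\cdot\|$. For $z=(x,y)$ and a sample $T$, write
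$$\ell_f(z)=(1-yf(x))_+,\qquad R(f)=\mathbb E\,\ell_f(z),\qquad R_T(f)=\frac1{|T|}\sum_{z\in T}\ell_f(z).$$
The SVM trained on $T$ is the minimizer $f_T$ over $\mathcal H_K$ of
$$J_T(f)=R_T(f)+\lambda\|f\|^2 .$$

Let $k\ge2$ divide $n$, and let $S_1,\dots,S_k$ be folds of size $m=n/k$, chosen independently of the data. The CV estimate of $R(f_S)$ is
$$\mathrm{CV}_k=\frac1k\sum_{j=1}^kR_{S_j}(f_{S\setminus S_j}).$$
All fits use the same $\lambda$. We assume $n^{-2}\le\lambda\le1$ and put
$$\gamma=\frac1{n\lambda},$$
which is twice the usual cost parameter. The letter $C$ denotes absolute constants.

We use the following standard facts [10]. Strong convexity and $J_T(0)=1$ give
$$J_T(h)-J_T(f_T)\ge\lambda\|h-f_T\|^2,\qquad \|f_T\|\le\lambda^{-1/2},\qquad \ell_{f_T}\le1+\lambda^{-1/2}.\tag{1}$$
If $|T|\ge n/2$ and $T'$ is obtained by replacing one point of $T$, then
$$\|f_T-f_{T'}\|\le2\gamma,\qquad\text{and hence}\qquad \mathbb ER(f_T)\le\mathbb ER_T(f_T)+2\gamma.\tag{2}$$

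*Definition 1:* Let $\sigma^2=\max\{1,\mathbb E\,\ell_{f_{S\setminus S_1}}(z)^2\}$, where $z$ is an independent test point. The pair $(K,\mathbb P)$ is *admissible* if $\sigma^2\le4$. The worst-case mean square error of CV is
$$\mathcal E(n,k,\lambda)=\sup_{(K,\mathbb P)\text{ admissible}}\mathbb E\big(\mathrm{CV}_k-R(f_S)\big)^2 .$$

*Remark 1:* Any larger constant can replace 4. With no assumption, (1) and (2) give $\sigma^2\le(1+\lambda^{-1/2})(1+2\gamma)$.

## III. Stability Under the Removal of a Fold

Removing a fold can move the SVM by about $\gamma\sqrt m$ in norm. The Lipschitz property of the loss therefore says nothing at constant cost. The generalization gap, however, changes by a factor of about $\sqrt n$ less than the hypothesis does.

*Theorem 1:* Let $T=S\setminus S_1$ and $0<\eta<1$. For every $K$ and $\mathbb P$, with probability at least $1-\eta$,
$$\big|(R-R_T)(f_S)-(R-R_T)(f_T)\big|\le C\sqrt{\frac{\ln(n/\eta)}n}\Big(\|f_S-f_T\|+\frac1n\Big).$$

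*Remark 2:* Rademacher complexity gives such a bound in a ball with a fixed center. Here both hypotheses depend on $T$, and at constant cost each of the two gaps can have order one.

*Theorem 2:* For every $K$ and $\mathbb P$,
$$\mathbb E\big(R(f_S)-R(f_{S\setminus S_1})\big)^2\le C\,\frac{\gamma+\gamma^2\ln n}{k}.$$

## IV. Error Bounds of CV

### A. Upper Bound

*Theorem 3:* For every $K$ and $\mathbb P$,
$$\mathbb E\big(\mathrm{CV}_k-R(f_S)\big)^2\le C\Big(\frac{\sigma^2}n+\min\Big\{\gamma^2,\frac{\sigma^2k}n\Big\}+\frac{\gamma+\gamma^2\ln n}k\Big).$$

The first two terms follow from the arguments of [3], [4], [11]. The last term, from Theorem 2, connects CV with the machine trained on the whole sample.

### B. Lower Bound

*Theorem 4:* Let $n$ exceed an absolute constant, and let $1/n\le\lambda\le1/\sqrt n$. Consider either of the following cases.

- Case A: $k\ge n^{1/3}$ and $\varepsilon=\gamma\sqrt{k/n}\,/\ln^{14}n$.
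- Case B: $k\le\sqrt n/\ln^4n$ and $\varepsilon=\sqrt{\gamma/k}\,/\ln^{14}n$.

There are a finitely supported distribution $\mathbb P$ and two kernels $K_0,K_1$, both admissible with $\mathbb P$, such that with probability at least $1/5$,
$$\mathrm{CV}_k(K_1)\le\mathrm{CV}_k(K_0)-\varepsilon\qquad\text{and}\qquad R(f_S^{K_1})\ge R(f_S^{K_0})+\varepsilon.\tag{3}$$
Each kernel is the linear kernel on at most $n$ features. Moreover, $\mathcal E(n,k,\lambda)\ge\varepsilon^2/20$. In Case A, one of the two kernels also has $\operatorname{var}(\mathrm{CV}_k)\ge\varepsilon^2/20$.

*Remark 3:* In the construction, frequent points act as linear constraints, and the counts of rare points act as the input of a linear program. The constraints describe a sorting network, which adds these counts. Sorting does not increase the Hamming distance, so the SVM gains nothing by misreporting the input. Its predictions can then be made to oscillate with the sum, and all folds err in the same direction.

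### C. Number of Folds

*Corollary 1:* Fix $c>0$ and let $\lambda=c/n$. There are $c_1,c_2>0$, depending only on $c$, such that for all large $n$ and all $k\ge2$ dividing $n$,
$$\frac{c_1}{\ln^{36}n}\Big(\frac kn+\frac1k\Big)\le\mathcal E(n,k,\lambda)\le c_2\Big(\frac kn+\frac{\ln n}k\Big).$$

*Proof:* The upper bound is Theorem 3. For the lower bound, first let $c\ge1$. If $k\le\sqrt n/\ln^4n$, use Case B. Otherwise use Case A and $k/n\ge1/(k\ln^8n)$. For $c<1$, note that the SVM with $(cK,c/n)$ equals the SVM with $(K,1/n)$. ∎

Thus about $\sqrt n$ folds give mean square error $n^{-1/2}$, up to logarithms, and no choice of $k$ does better. Leave-one-out CV has worst-case error at least a negative power of $\ln n$.

*Corollary 2:* For large $n$ and $1/n\le\lambda\le1/\sqrt n$,
$$\frac{\gamma^2}{20\ln^{28}n}\le\mathcal E(n,n,\lambda)\le C\gamma^2 .$$
Every admissible pair also satisfies $\mathbb E(R_S(f_S)-R(f_S))^2\le C\gamma^2$.

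*Proof:* Apply Theorems 3 and 4 with $k=n$, noting that $\gamma^2\ge1/n$. For $k=n$, the right side of (7) in Appendix B is at most $3\|f_S-f_T\|/(n-1)$. Hence $\|f_S-f_T\|\le6\gamma$, and so $|\mathrm{CV}_n-R_S(f_S)|\le6\gamma$. ∎

*Remark 4:* The advantage over leave-one-out CV does not require admissibility. By Remark 1 and Theorem 3, at constant cost, $k\asymp n^{1/4}$ folds give mean square error $O(n^{-1/4}\ln n)$ for every kernel and every distribution.

## V. Model Selection

Let $\mathcal K$ be a finite set of candidate kernels, each with its own $\lambda\in[1/n,1]$. Let $\hat K$ minimize $\mathrm{CV}_k$ over $\mathcal K$, and refit the SVM on all of $S$.

*Theorem 5:* For $B\ge1$, let $\mathcal B$ be the event that every fold hypothesis of every candidate has loss at most $B$, $\mathbb P$-almost everywhere. For $0<\eta<1$, with probability at least $\Pr(\mathcal B)-\eta$,
$$R(f_S^{\hat K})\le\min_{K\in\mathcal K}R(f_S^K)+CB\Big(\sqrt{\frac kn}+\frac1{\sqrt k}\Big)\sqrt{\ln\frac{n|\mathcal K|}\eta}.$$

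With $k\asymp\sqrt n$, the remainder has order $Bn^{-1/4}\sqrt{\ln(n|\mathcal K|/\eta)}$. The examples of Theorem 4 have $\Pr(\mathcal B)\ge1-n^{-9}$ for $B=2$. Hence, at $\lambda=1/n$, the dependence on $n$ and $k$ is optimal up to logarithms.

*Remark 5:* The criterion CVKS of [1] adds a multiple of $\hat\beta/n$ to CV, where $\hat\beta$ is the empirical kernel stability. By [1, Th. 7], $\hat\beta\le1+\sqrt n$. At constant cost, the gap in (3) can be taken to be at least $n^{-1/4}$ up to logarithms, for every $k$. With any fixed weight on the penalty, CVKS therefore makes the same wrong choice for large $n$.

## VI. Discussion

### A. Role of the Loss

The term $k/n$ does not arise for KRR at constant cost, provided that its residuals are bounded by a constant. To see this, let $T,T'$ have size $t$ and differ in one point, with inputs $x_i,x_i'$ and training residuals $r,r'$. Write $K_x=K(x,\cdot)$, and let $\Gamma=\lambda tI+\sum K_{x_j}\otimes K_{x_j}$, summed over the common points. Then
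$$f_T-f_{T'}=\Gamma^{-1}(rK_{x_i}-r'K_{x_i'}).$$

For a test input $x$, two rank-one updates bound $|\langle K_x,\Gamma^{-1}K_{x_i}\rangle|$ by $(1+2\gamma)^2$ times the absolute value of an off-diagonal entry of the hat matrix of $t+1$ points. Each row of that matrix has norm at most one. By exchangeability, $\mathbb E(f_T(x)-f_{T'}(x))^2=O(1/n)$.

Identity (9) in Appendix C now shows that CV estimates the average error of the KRR fold hypotheses with mean square error $O(1/n)$, for every $k$. Together with Theorem 4, this supports the suggestion of [1] that the loss function is responsible for the weaker SVM bounds.

### B. Limitations

The hard distributions depend on $n$, $k$, and $\lambda$. The powers of $\ln n$ are large, so the lower bounds are asymptotic and do not describe typical datasets. They exclude a polynomial rate for leave-one-out CV, but they do not show that it is inconsistent.

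We have not proved the lower bounds for the Gaussian kernel. When $\gamma\to0$, our bounds do not match for every $k$. Without a moment assumption, the exact rate at constant cost remains open.

## VII. Conclusion

For the constant-cost SVM with a bounded kernel and bounded mean square loss, the worst-case mean square error of CV is $k/n+1/k$ up to logarithms. With many folds, the folds can err together and be as unreliable as a single fold. With few folds, the validated machines can differ too much from the final one. The two effects balance at about $\sqrt n$ folds.

## Appendix A: Proof of Theorem 1

Condition on $S_1$, and let $t=n-m$ and $u=\ln(n/\eta)$. The left side of the claimed inequality is at most $2\|f_S-f_T\|$, so we may assume $u\le n$.

For a finite configuration $\Pi$ of points, define
$$f(\Pi)=\arg\min_h\sum_{z\in\Pi}\ell_h(z)+\lambda t\|h\|^2,\qquad g(\Pi)=\arg\min_h\sum_{z\in\Pi\cup S_1}\ell_h(z)+\lambda n\|h\|^2,$$
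where points are counted with multiplicity. Let $\Pi$ be a Poisson process with intensity $t\mathbb P$. Given $|\Pi|=t$, the triple $(\Pi,f,g)$ has the law of $(T,f_T,f_S)$. Write $U_h=\{z:yh(x)>1\}$.

*Lemma 1:* Let $U=U(\Pi)$ be $U_f$, $U_g$, or $U_f\cap U_g$. The points of $\Pi$ outside $U$ determine the hypotheses that define $U$. Given these points, $\Pi\cap U$ is a Poisson process with intensity $t\mathbb P|_U$.

*Proof:* The loss of a point in $U$ vanishes in a neighborhood of each hypothesis that defines $U$. By convexity, adding or deleting such points does not change these hypotheses. This proves the first assertion. It also shows that $A=\Pi\setminus U(\Pi)$ is the unique subconfiguration of $\Pi$ with
$$A\cap U(A)=\emptyset,\qquad \Pi\setminus A\subset U(A).$$

The multivariate Mecke formula [17] states that, for $F\ge0$,
$$\mathbb E\sum_{A\subset\Pi}F(A,\Pi\setminus A)=\sum_{j\ge0}\frac{t^j}{j!}\int\mathbb EF(A,\Pi)\,d\mathbb P^j(A).$$
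Inserting the indicators of the two conditions gives
$$\mathbb EF(\Pi\setminus U,\Pi\cap U)=\sum_{j\ge0}\frac{t^j}{j!}\int \mathbf 1\{A\cap U(A)=\emptyset\}\,\mathbb E\big[\mathbf 1\{\Pi\subset U(A)\}F(A,\Pi)\big]\,d\mathbb P^j(A).$$
A Poisson process conditioned to lie in a fixed set is Poisson with the restricted intensity. This proves the second assertion. ∎

Put $\delta=g-f$. Checking the four regions determined by $U_f$ and $U_g$ gives
$$\ell_g-\ell_f=\mathbf 1_{U_f}\ell_{f+\delta}-\mathbf 1_{U_g}\ell_{g-\delta}-\big(1-\mathbf 1_{U_f}-\mathbf 1_{U_g}+\mathbf 1_{U_f\cap U_g}\big)\,y\,\delta(x).\tag{4}$$
Each of the six terms has the form $\mathbf 1_U(z)\psi_z(\delta(x))$. Here $U$ is $\mathcal Z$ or a set from Lemma 1. The function $\psi_z$ is 1-Lipschitz, vanishes at zero for $z\in U$, and is determined by $\Pi\setminus U$.

First let $U$ and $\psi$ be deterministic, fix $r>0$, and let $w=C'u$ with $C'$ a large absolute constant. With probability at least $1-3e^{-w}$,
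$$\sup_{\|h\|\le r}\Big|\int_U\psi_z(h(x))\,d(\Pi-t\mathbb P)\Big|\le Cr\sqrt{nu}.\tag{5}$$
Indeed, condition on $|\Pi|=t'$ and center at $t'\mathbb P$. Symmetrization and contraction [18] bound the mean of the supremum by $4r\sqrt{t'}$. McDiarmid's inequality adds $r\sqrt{2t'w}$, except with probability $e^{-w}$. Changing the centering adds at most $r|t'-t|$, and $|t'-t|\le C\sqrt{nu}$ except with probability $2e^{-w}$.

By Lemma 1, (5) applies to each term of (4) after conditioning on $\Pi\setminus U$. Take a union bound over the six terms and the $O(\ln n)$ radii $r=2^j/n$ in $[1/n,4n]$. Then condition on $|\Pi|=t$, an event of probability at least $1/(3\sqrt n)$. For $C'$ large enough, the total failure probability is at most $\eta$.

By (1), $\|\delta\|\le2n$. Choose the smallest of the radii with $r\ge\|\delta\|$, integrate (4) against $\Pi-t\mathbb P$, and divide by $t\ge n/2$. ∎

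## Appendix B: Proof of Theorem 2

Write $T=S\setminus S_1$, $f=f_T$, $g=f_S$, and $G=J_T(g)-J_T(f)$. We have
$$kJ_S=(k-1)J_T+J_{S_1}.\tag{6}$$
Since $J_S(g)\le J_S(f)$, (1) and (6) give
$$\lambda\|g-f\|^2\le G\le\frac{J_{S_1}(f)-J_{S_1}(g)}{k-1}.\tag{7}$$
By (2), the optimality of $f$, and exchangeability,
$$\mathbb EJ_{S_1}(f)\le\mathbb EJ_T(f)+2\gamma\le\mathbb EJ_T(g)+2\gamma=\mathbb EJ_{S_1}(g)+2\gamma .$$
Hence $\mathbb EG\le4\gamma/k$. Also $G\le J_T(g)\le2J_S(g)\le2$, so
$$|R_T(g)-R_T(f)|\le G+\lambda\|g-f\|(\|f\|+\|g\|)\le4\sqrt G .$$

Combine this with Theorem 1, and write $u=\ln(n/\eta)$. With probability at least $1-\eta$,
$$|R(g)-R(f)|\le C(1+\sqrt{\gamma u})\sqrt G+C\sqrt u\,n^{-3/2}.\tag{8}$$
Take $\eta=n^{-4}$. The left side never exceeds $1+n$, so the failure event and the last term contribute $O(n^{-2})$ to the second moment. Since $\gamma/k\ge n^{-2}$, the theorem follows. ∎

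## Appendix C: Proof of Theorem 3

For $z_i\in S_j$, let $Z_i=\ell_{f_{S\setminus S_j}}(z_i)-R(f_{S\setminus S_j})$. Let $\bar Z$ be the average of the $Z_i$. Then
$$\mathrm{CV}_k-R(f_S)=\bar Z+\frac1k\sum_j\big(R(f_{S\setminus S_j})-R(f_S)\big).$$
Theorem 2 and Jensen's inequality bound the second moment of the last term.

Each $Z_i$ has mean zero given all points other than $z_i$, and $\mathbb EZ_i^2\le\sigma^2$. Within a fold, the $Z_i$ are uncorrelated. Jensen's inequality over the folds gives $\mathbb E\bar Z^2\le\sigma^2/m$.

For $i,i'$ in different folds, let $Z_i'$ be $Z_i$ with $z_{i'}$ replaced by an independent copy, and define $Z_{i'}'$ symmetrically. The conditional mean property gives
$$\mathbb EZ_iZ_{i'}=\mathbb E(Z_i-Z_i')(Z_{i'}-Z_{i'}').\tag{9}$$
By (2), each factor on the right is at most $4\gamma$ in absolute value. Thus also $\mathbb E\bar Z^2\le\sigma^2/n+16\gamma^2$. ∎

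## Appendix D: Proof of Theorem 4

All asymptotic notation is uniform in $k$ and $\lambda$. Put
$$L=\lceil\ln n\rceil,\quad N=2\Big\lfloor\frac n{2L^6}\Big\rfloor,\quad M=\lceil L\sqrt N\rceil,\quad \rho=\frac\gamma{L^5},\quad \mu=\frac1{L^3}.$$

### A. The Linear Program

There are $N$ *sensors* $s$, each with a sign $e_s$ and $q$ levels. In Case A, $q=L$ and half of the signs are $+1$, the others being $-1$. In Case B, $q=1$ and all signs are $+1$.

Let $W=Nq$. Batcher's network [19] sorts $W$ inputs with $D$ layers of disjoint comparators, where
$$D\le\lceil\log_2W\rceil(\lceil\log_2W\rceil+1)/2.$$
Thus $D+1\le2L^2$. We regard an idle wire as an identity gate. No gate increases the Hamming distance between Boolean inputs.

Let $v\in\mathbb R^d$, with $d=W(D+1)<n$, have one coordinate for each wire in each layer $0,\dots,D$. The coordinates of layer 0 are $v_{s,l}$, for $1\le l\le q$. The network reads $v_{s,l}$ if $e_s=1$, and $1-v_{s,l}$ otherwise. The coordinates of layer $D$ are $o_1,\dots,o_W$, with the ones placed first.

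In Case A, put $u_j=o_{W/2+j}$ for $-M<j\le M$, and put $u_{-M}=1$ and $u_{M+1}=0$. Define $\nu_j=u_j-u_{j+1}$ for $|j|\le M$. In Case B, all terms involving $\nu_j$ or $\varphi$ below are omitted.

For Boolean $r$, let $\Delta(a,r)=\sum_i(1-2r_i)(a_i-r_i)$. This function is affine in $a$, and it equals the Hamming distance when $a$ is Boolean. The *constraints* are the following affine functions $A(v)$, each intended to be nonpositive.

1) Box constraints: $-v_i$ and $v_i-1$, for every coordinate.
2) Gate constraints: $\Delta(a',r')-\Delta(a,r)$, for every gate with input variables $a$ and output variables $a'$, and every row $r\mapsto r'$ of its truth table.
3) Order constraints: $-\nu_j$, for $|j|\le M$.

The construction has three parameters $\varphi$, $b$, and $c_0$.

- In Case A, $\varphi:\mathbb Z\to[-1/8,1/8]$ satisfies $|\varphi(j)-\varphi(j-1)|\le m^{-1/2}$, and $b=0$.
- In Case B, $b\in\mathbb R^d$ is supported on layer $D$, with $\|b\|_2\le n\sqrt\lambda$ and $\|b\|_\infty\le\sqrt n/L^2$.
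- In both cases, $\rho|c_0|\le n/L$.

Define the affine functions
$$\Phi(v)=\sum_j\varphi(j)\nu_j,\qquad A_s(v)=q+1-\sum_lv_{s,l}-e_s\Phi(v),$$
$$Q(v)=\sum_{s,l}\Big(l-\frac12\Big)v_{s,l}+\sum_jj\varphi(j)\nu_j-\langle b,v\rangle+c_0 .$$
The absolute values of the coefficients in the first two sums of $Q$ total $O(NL^2)$. Also $\rho\|b\|_1\le n/L^5$. Therefore
$$\|\nabla Q\|_2\le n,\qquad \sup_{v\in[0,1]^d}\rho|Q(v)|=o(n).\tag{10}$$

### B. The Distribution and the Kernel

The input space has one point for each sensor and each constraint, and two further points $a_+,a_-$. A sensor has probability $1/n$, a box or gate constraint has probability $L^2/n$, and an order constraint has probability $4M/n$. There are at most $4W(D+1)$ box and gate constraints, so these probabilities total $O(1/L)$.

The points $a_\pm$ share the remaining mass equally, so each has probability $p=1/2-o(1)$. The label of $a_-$ is $-1$, and all other labels are $+1$. This distribution does not depend on $(\varphi,b,c_0)$.

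For an affine function $A$, write $A(\tau,v)=\tau A(0)+\langle\nabla A,v\rangle$. Define functions $f_{\tau,v}$, linear in $(\tau,v)\in\mathbb R^{1+d}$, by
$$f_{\tau,v}(a_+)=\tau,\qquad f_{\tau,v}(a_-)=\frac\tau2+\frac\rho{pn}Q(\tau,v),\qquad f_{\tau,v}(a)=\tau-\rho A_a(\tau,v),$$
where $a$ is a sensor or a constraint and $A_a$ is its affine function. Give $\mathbb R^{1+d}$ the Euclidean norm
$$\|(\tau,v)\|^2=\frac{\tau^2}{\lambda L}+\rho^2L^2\Big(\Big\|v+\frac{\tau b}{2\mu}\Big\|_2^2+\Phi(\tau,v)^2\Big).\tag{11}$$
Represent each evaluation functional by a vector in this space, and let $K$ be the linear kernel of these vectors. Training the SVM with $K$ amounts to minimizing over $(\tau,v)$, with $\lambda$ times (11) as the penalty.

If $\|(\tau,v)\|\le1$, then
$$|\tau|\le\sqrt{\lambda L}=o(1),\qquad\rho\|v\|_2\le2/L,\qquad\rho|\Phi(\tau,v)|\le1/L .$$
Each $A_a$ consists of a constant of size $O(L)$, at most $L$ coordinates with coefficients $\pm1$, and possibly $\pm\Phi$. Together with (10), this shows that every value of $f_{\tau,v}$ is $o(1)$. Hence $K(x,x)\le1$.

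### C. The SVM Evaluates the Network

Let $T$ be a sample of size $t\in\{n-m,n\}$. Let $g_s$ be the number of occurrences of sensor $s$, and put $H(T)=\sum_se_s\min(g_s,q)$. Call $T$ *typical* if the following conditions hold.

- Every $g_s$ is at most $L$, and in Case A, $|H|\le M$.
- Each box or gate constraint occurs at least $L^2/4$ times, and each order constraint occurs at least $M$ times.
- The relative frequencies of $a_\pm$ lie within a factor $1\pm L/\sqrt n$ of $p$.

We have $\Pr(g_s>L)\le1/L!$. The Chernoff and Bernstein bounds give failure probability $e^{-\Omega(L^2)}$ for each of the other count conditions and, in Case A, for $|\sum_se_sg_s|\le M$. So $T$ is typical with probability at least $1-n^{-10}$.

Let $v^*$ be the Boolean evaluation of the network with $v^*_{s,l}=\mathbf 1\{g_s\ge l\}$. For typical $T$, it satisfies all constraints. In Case A, $\nu_j(v^*)=\mathbf 1\{j=H\}$, so $\Phi(v^*)=\varphi(H)$. In Case B, $o_j^*=\mathbf 1\{j\le H\}$.

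*Lemma 2:* If $T$ is typical, then $f_T=f_{1,v^*}$.

*Proof:* By convexity, it suffices to show that $(1,v^*)$ is a local minimizer of $J_T$. The losses of $a_-$ and of all sensors are positive there, so they are affine nearby.

We first treat $\tau$. Apart from the term containing $Q$, the losses of $a_\pm$ contribute
$$\big(\tfrac12+o(1)\big)(1-\tau)_++\big(\tfrac12+o(1)\big)(1+\tau/2).$$
This exceeds its value at $\tau=1$ by at least $|\tau-1|/5$.

All remaining terms are $o(1)$-Lipschitz in $\tau$ near $(1,v^*)$. For the sensors and constraints, this holds because their total frequency is $o(1)$ and $\rho|A_a(0)|\le1$. For the term containing $Q$, it follows from (10). For the penalty, it follows from the Cauchy–Schwarz inequality, since $\lambda\|(1,v)\|^2=O(1/L)$ for both $v=0$ and $v=v^*$. We may therefore set $\tau=1$.

Let $\theta p$ be the relative frequency of $a_-$. Since $\lambda n\rho L^2=\mu$, the function $(n/\rho)J_T$ at $\tau=1$ equals, up to a constant and near $v^*$,
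$$F(v)=\frac nt\sum_{a\in T,\ a\ne a_\pm}A_a(v)_++\theta Q(v)+\langle b,v\rangle+\mu\big(\|v\|_2^2+\Phi(v)^2\big).$$

Let $V$ be the sum of the positive parts of all box and gate constraints at $v$, and let $V'=\sum_j(-\nu_j)_+$. Let $d_i$ be the $\ell_1$ distance between $v$ and $v^*$ on layer $i$.

Sum the gate constraints that correspond to the rows used by $v^*$. This shows that $\Delta(v,v^*)$ on layer $i$ is at most $d_0$ plus the total gate violation. Furthermore, $d_i$ exceeds $\Delta(v,v^*)$ on that layer by at most twice the box violation. Hence
$$d_i\le d_0+2V\qquad(0\le i\le D).\tag{12}$$

Collecting terms gives
$$F(v)-F(v^*)\ge E_1+E_2+E_3(v)-E_3(v^*)+\frac{L^2}4V+MV',$$
where
$$E_1=\sum_{s,l}\Big[\theta\Big(l-\frac12\Big)-\frac ntg_s\Big](v_{s,l}-v_{s,l}^*),\qquad E_2=\sum_j\varphi(j)(j-H)\nu_j,$$
$$E_3=(\theta-1)\Big(\sum_jj\varphi(j)\nu_j-\langle b,v\rangle\Big)-\Big(\frac nt-1\Big)H\Phi+\mu\big(\|v\|_2^2+\Phi^2\big).$$

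Consider $E_1$. The bracket equals $l-\frac12-g_s+o(1)$ in Case A, and $\frac12-\frac ntg_s+o(1)$ in Case B. It is positive when $v_{s,l}^*=0$ and negative when $v_{s,l}^*=1$. Its absolute value lies in $[1/3,2L]$. A summand can be negative only if $|v_{s,l}-v_{s,l}^*|$ is itself a box violation. Thus
$$E_1\ge d_0/3-3LV .$$

Consider $E_2$. Summation by parts gives
$$\sum_j|j-H|\nu_j=\sum_{-M<j\le H}(1-u_j)+\sum_{H<j\le M}u_j\le d_D .$$
Since $|\nu_j|=\nu_j+2(-\nu_j)_+$ and $|j-H|\le2M$, we get
$$E_2\ge-d_D/8-MV'/2 .$$

Consider $E_3$. Its affine part involves only layer $D$. In Case A its coefficients are $O(LM/\sqrt n+M\sqrt m/n)$, and in Case B they are at most $1/L$. Both bounds are $o(1)$. The quadratic part is convex, and its gradient at $v^*$ has entries of absolute value at most $3\mu$. Since $\mu(D+1)\le2/L$, (12) gives
$$E_3(v)-E_3(v^*)\ge-o(1)(d_0+2V).$$

Adding these estimates and using (12) once more, we obtain
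$$F(v)-F(v^*)\ge\Big(\frac13-\frac18-o(1)\Big)d_0+\Big(\frac{L^2}4-3L-1\Big)V+\frac M2V'\ge0 .\qquad∎$$

For typical $T$, the loss of $f_T$ is zero at $a_+$ and at the constraints. It is $\rho A_s(v^*)$ at sensor $s$, and $3/2+\rho Q(v^*)/(pn)$ at $a_-$. All these losses are at most $3/2+o(1)$. For other $T$, the loss is at most $1+\sqrt n$. Hence $(K,\mathbb P)$ is admissible.

Let $K_0$ be the kernel with all parameters zero, and let $K_1$ have parameters $(\varphi,b,c_0)$. For typical $T$, the loss under $K_1$ minus the loss under $K_0$ equals
$$-\rho e_s\varphi(H)\ \text{ at sensor }s,\qquad\frac\rho{pn}\big(H\varphi(H)-\langle b,v^*\rangle+c_0\big)\ \text{ at }a_-,\tag{13}$$
and it is zero elsewhere. Put
$$X=\frac n\rho\big(\mathrm{CV}_k(K_1)-\mathrm{CV}_k(K_0)\big),\qquad Y=\frac n\rho\big(R(f_S^{K_1})-R(f_S^{K_0})\big).$$
Below we work on the event that $S$ and all $S\setminus S_j$ are typical, which has probability $1-o(1)$. We write $H=H(S)$.

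### D. Case A

Let $h_j$ be the sum of the signs of the sensors in $S_j$, counted with multiplicity. Then $H(S\setminus S_j)=H-h_j$. Put $\xi=N/(46\sqrt m)$ and $c_0=\xi/2$. Since $m\le n^{2/3}$, we have $M=o(\xi)$. The signs are balanced, so (13) gives
$$X=-\sum_jh_j\varphi(H-h_j)+\frac\xi2+o(\xi),\qquad Y=\frac\xi2+o(\xi).\tag{14}$$

The $h_j$ are independent, with $\mathbb Eh_j^2=Nm/n$ and $\mathbb Eh_j^4\le4Nm^2/n$. Let $\omega=m^{-1/2}$. We have
$$h\sin(\omega h)\ge\omega h^2-\omega^3h^4/6,\qquad|h\sin(\omega h)|\le\omega h^2 .$$
So $\sum_jh_j\sin(\omega h_j)$ has mean at least $N/(3\sqrt m)$ and variance at most $4N$. Since $m=o(N)$, Chebyshev's inequality shows that, with probability $1-o(1)$,
$$|\zeta|\ge\frac N{4\sqrt m},\qquad\text{where }\zeta=\sum_jh_je^{-\mathrm i\omega h_j}.$$

For $\iota\in\{\pm1,\pm\mathrm i\}$, let $\varphi_\iota(j)=\frac18\operatorname{Re}(\iota e^{\mathrm i\omega j})$. These functions satisfy the conditions on $\varphi$, and
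$$\max_\iota\sum_jh_j\varphi_\iota(H-h_j)=\frac18\max_\iota\operatorname{Re}(\iota e^{\mathrm i\omega H}\zeta)\ge\frac{|\zeta|}{8\sqrt2}\ge\xi .$$
Hence, for one fixed $\iota$, the sum is at least $\xi$ with probability at least $1/4-o(1)$. Take $\varphi=\varphi_\iota$. By (14), with probability at least $1/5$ we have $X\le-\xi/3$ and $Y\ge\xi/3$. Since $\rho\xi/n$ has order $\gamma/(\sqrt mL^{11})$, this proves (3).

Next, $\mathbb EX$ is $n/\rho$ times the expected difference of the generalization errors at training size $n-m$. By (13), it equals $\xi/2+o(\xi)>0$, because atypical samples contribute $o(1)$. The difference of the two CV estimates therefore has variance at least $\varepsilon^2/5$. One of the two estimates then has variance at least $\varepsilon^2/20$.

### E. Case B

Now $H$ is the number of distinct sensors in $S$. Put
$$\bar H=\mathbb EH,\qquad\xi=\frac{Nm}{16n},\qquad b_0=\frac n{L^2}\sqrt{\frac\lambda m}.$$
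Let $b$ equal $-b_0$ on the outputs $o_j$ with $|j-\bar H|\le2m$, and zero elsewhere. Choose $c_0$ so that
$$-\langle b,v^*\rangle+c_0=b_0\big(H(T)-\bar H+\xi\big)\qquad\text{whenever }|H(T)-\bar H|\le2m .$$
The vector $b$ has at most $5m$ nonzero entries, and $|c_0|\le4mb_0$. Since $n\lambda\le\sqrt n\le m$, all conditions on the parameters hold.

By the Efron–Stein inequality, both $H$ and the number of sensors that occur exactly once have variance at most $4N$. The latter number has mean at least $N/e$. Also $\xi^2/N\to\infty$, because $m\ge\sqrt n\ln^4n$. So, with probability $1-o(1)$, all of the following hold:

- $|H-\bar H|\le\xi/2$;
- at least $N/4$ sensors occur exactly once;
- each fold $S_j$ contains $n_j\ge pm/2$ copies of $a_-$.

Let $H_j=H(S\setminus S_j)$. Then $0\le H-H_j\le m$ and $\sum_j(H-H_j)\ge N/4$. By (13),
$$Y=b_0(H-\bar H+\xi)\ge b_0\xi/2,$$
$$X=\frac{b_0}{pn}\sum_jn_j(H_j-\bar H+\xi)\le b_0\Big(\frac32+o(1)\Big)\xi-b_0\frac m{2n}\cdot\frac N4\le-\frac{b_0\xi}3 .$$
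Since $\rho b_0\xi/n$ has order $\sqrt{\gamma/k}/L^{13}$, this proves (3).

Finally, in both cases, (3) implies that the errors $\mathrm{CV}_k-R(f_S)$ of the two kernels differ by at least $\varepsilon$ with probability at least $1/5$. One of them therefore has second moment at least $\varepsilon^2/20$. ∎

## Appendix E: Proof of Theorem 5

Fix a candidate and a fold $S_j$, and put $f=f_{S\setminus S_j}$ and $u=\ln(n|\mathcal K|/\eta)$. Whether $\ell_f\le B$ holds almost everywhere is determined by $S\setminus S_j$.

On that event, Hoeffding's inequality gives $|R_{S_j}(f)-R(f)|\le CB\sqrt{u/m}$, except with probability $\eta/(2k|\mathcal K|)$. On the same event, (7) gives $G\le2(B+1)/k$ almost surely. Since $\gamma\le1$, (8) then gives $|R(f)-R(f_S)|\le C\sqrt{Bu/k}$, except with probability $\eta/(2k|\mathcal K|)$.

Take a union bound over the folds and the candidates. On $\mathcal B$, outside an event of probability $\eta$, every candidate satisfies
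$$|\mathrm{CV}_k-R(f_S)|\le CB\sqrt u\,\big(m^{-1/2}+k^{-1/2}\big).$$
The excess error of the minimizer of $\mathrm{CV}_k$ is at most twice this bound. ∎
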